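# MINIMAL LINEAR SYSTEMS FOR CAPACITATED PATH-MATCHINGS

Claude

*Autonomous unpublished manuscript*

Cook and Pulleyblank determined the minimal defining system and the minimal totally dual integral system for the capacitated $b$-matchings of a graph. Both systems are determined here for capacitated path-matchings in a mixed graph, with upper bounds on nodes, edges and arcs and with polymatroid constraints on the arcs that enter and leave the graph. These polytopes include, up to scaling, those of capacitated $b$-matchings, polymatroid intersection and independent path-matchings. The inequalities on which the two systems differ are characterised. Given oracles for the polymatroids, membership in either system can be tested in polynomial time. For capacitated $b$-matchings this settles a problem left open by Cook and Pulleyblank.

## 1. Introduction

A rational polyhedron of full dimension has two canonical descriptions. Its *minimal defining system* has one inequality for each facet and is unique up to positive multiples. Its *Schrijver system* is the unique minimal totally dual integral defining system with integer left hand sides [17]. The first gives the min-max relation with the fewest dual variables, and the second does the same when those variables must be integers.

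For Edmonds' matching polytope [6], the two systems were found by Pulleyblank and Edmonds [16] and by Cunningham and Marsh [5], and they coincide. For $b$-matchings they can differ [1, 14, 15]. Cook and Pulleyblank [3] found both systems for capacitated $b$-matchings, where the difference consists of inequalities coming from bicritical graphs. They left open whether the members of that Schrijver system can be recognised in polynomial time [3, Remark 4.10].

There is a parallel theory for the intersection of two polymatroids. Edmonds [7] gave a totally dual integral system, and Giles [10] found the facets. Cunningham and Geelen [4] united matchings and matroid intersection by introducing path-matchings, for which they gave a totally dual integral system. Király and Makai [12] and Takazawa [19] proved dual integrality theorems for the more general even factors and independent even factors. The results of [4, 12, 19] concern unit capacities. We know of no earlier description of either minimal system for path-matchings, even in that case.

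We extend the main results of [3] to path-matchings with arbitrary positive integer node and edge capacities, with directed arcs, and with polymatroids in place of matroids. Theorems 5.3 and 5.4 give the two minimal systems. They differ in exactly one class of inequalities, those of *two-way clusters*, which generalise bicritical graphs. Theorems 4.5–4.7 characterise the sets that give the new facets and the sets that give the nonfacets. As consequences, the minimal defining system of the Cunningham–Geelen polytope is totally dual integral (Corollary 5.5), and the recognition problem of [3] is solved (Theorem 5.7).

We obtain total dual integrality in §3 by halving dual solutions, a method due to Schrijver and Seymour [18]. As in the work on even factors, each edge is treated as two opposite arcs. The additional point is that the steps preceding the halving can be reversed. This turns uniqueness of an integral dual solution into uniqueness of a fractional one, which is how we find facets. The counting arguments in §4 are modelled on the proofs of Theorems 3.5 and 3.15 of [3].

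Graphs may have parallel edges but no loops. For a node set $U$, the sets of edges with both ends and with exactly one end in $U$ are $\gamma(U)$ and $\delta(U)$. When we write $uv\in\delta(U)$, the end in $U$ is $u$. We write $x(B)=\sum_{j\in B}x_j$, and $\chi^B$ for the incidence vector of $B$. A system is *totally dual integral* if the dual of maximising an integer objective over it has an integral optimal solution whenever the optimum exists. If its right hand sides are integers, such a system defines an integral polyhedron [8].

## 2. $b$-matchings, polymatroids and path-matchings

Consider a finite set of nonnegative integer vectors that contains the unit vectors and is closed under taking smaller nonnegative integer vectors. The *rank* $r(H)$ of a set $H$ of coordinates is the maximum of $x(H)$ over these vectors. The set $H$ is *closed* if $r(H+j)>r(H)$ for all $j\notin H$. A nonempty set $H$ is *separable* if it has a partition into nonempty sets $H_1,H_2$ with $r(H_1)+r(H_2)=r(H)$, and *nonseparable* otherwise.

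**LEMMA 2.1** (Cook [2]; see [3, Lemma 2.5]). *Suppose that $x\ge0$ and the inequalities $x(H)\le r(H)$ form a totally dual integral system defining the convex hull of the vectors. Then its Schrijver system consists of $x\ge0$ and the inequalities of the closed nonseparable sets.*

Let $G=(V,E)$ be a graph with positive integers $b_v$ on its nodes and $c_e$ on its edges. A *$(b,c)$-matching* is an integer vector $x$ with $0\le x\le c$ and $x(\delta(v))\le b_v$ for all $v$. Their convex hull is $P(G,b,c)$. By a *pair* we mean $(U,J)$ with $\emptyset\ne U\subseteq V$ and $J\subseteq\delta(U)$. A pair is *odd* or *even* according to the parity of $b(U)+c(J)$.

**THEOREM 2.2** (Edmonds and Johnson [9]; see [3, Theorem 4.1]). *The polytope $P(G,b,c)$ is defined by $0\le x\le c$, the inequalities $x(\delta(v))\le b_v$, and $x(\gamma(U)\cup J)\le\lfloor (b(U)+c(J))/2\rfloor$ for all pairs $(U,J)$.*

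Put $c^H_v=c(H\cap\delta(v))$ and $b^H_v=\min\{b_v,c^H_v\}$. Suppose that $H\subseteq E$ forms a connected graph with at least three nodes. This graph is *$(b,c)$-critical* if, for each of its nodes $v$, it has a $(b,c)$-matching of degree $b^H_v-1$ at $v$ and $b^H_u$ at every other node $u$. It is *$(b,c)$-bicritical* if the same holds with $b^H_v-2$ at $v$.

**THEOREM 2.3** (Cook and Pulleyblank [3, Lemma 4.3, Theorems 4.4 and 4.9]). *For $(b,c)$-matchings, a nonseparable set contained in no $\delta(v)$ forms a $(b,c)$-critical or $(b,c)$-bicritical graph. Deleting the inequalities of the bicritical graphs from the Schrijver system leaves the minimal defining system.*

We use only the first assertion. We also use the following result.

**THEOREM 2.4** (Giles [10]). *For a full-dimensional intersection of two integral polymatroids, $x(H)\le r(H)$ is facet inducing if and only if $H$ is closed and nonseparable.*

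A *network* $N$ consists of $G,b,c$ as above, a finite set $A$ of *arcs* with positive integer capacities $c_a$, and two set functions $f,g$. An arc may have a tail in $V$ and may have a head in $V$. If it has both, they are distinct. The function $f$ is defined on sets of arcs without a tail, and $g$ on sets of arcs without a head. Both are integer valued, nondecreasing and submodular, and they vanish exactly on the empty set.

Edges and arcs are called *elements*. The symbols $\gamma$ and $\delta$ always refer to edges only. The arcs with head in $U$ form $A^{\rm in}(U)$, and those with tail in $U$ form $A^{\rm out}(U)$. Let $\Delta(v)=\delta(v)\cup A^{\rm in}(v)\cup A^{\rm out}(v)$. To *reverse* $N$ is to interchange heads with tails and $f$ with $g$.

A *dart* is an arc or one of the two directions $uv,vu$ of an edge. It has the capacity of its element. A vector $z$ on the darts determines $x=x(z)$ by $x_a=z_a$ for arcs and $x_e=z_{uv}+z_{vu}$ for edges $e=uv$. Define
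$$I_v=b_v-z(\text{darts entering }v),\qquad O_v=b_v-z(\text{darts leaving }v).$$
We call $z$ an *orientation* of $x(z)$ if
$$0\le z\le c,\qquad I_v\ge0,\quad O_v\ge0,\qquad z(B)\le f(B),\quad z(B)\le g(B) \tag{2.1}$$
for all nodes $v$ and all sets $B$ in the respective domains.

Given $x$, consider the graph on $V$ formed by the edges with $0<x_e<2c_e$. A component $U$ of this graph is *sealed* if $x(\delta(v))=2b_v$ for all $v\in U$. A *path-matching* of $N$ is a vector $x$ that has an integral orientation and has $x(\gamma(U))$ even for each sealed component $U$. Let $P(N)$ be the convex hull of the path-matchings. We shall show that it is defined by $x\ge0$ and
$$
\begin{aligned}
x_e\le 2c_e\ \ (e\in E),\quad x_a&\le c_a\ \ (a\in A)&&\text{(capacity rows)},\\
x(\Delta(v))&\le 2b_v&&\text{(star rows)},\\
x(B)\le f(B),\quad x(B)&\le g(B)&&\text{(polymatroid rows)},\\
x(\gamma(U)\cup J\cup A^{\rm in}(U))&\le b(U)+c(J)&&\text{(in-rows)},\\
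x(\gamma(U)\cup J\cup A^{\rm out}(U))&\le b(U)+c(J)&&\text{(out-rows)},\\
x(\gamma(U)\cup J)&\le b(U)+c(J)-1&&\text{(odd rows)}.
\end{aligned}\tag{2.2}
$$
Every pair has an in-row and an out-row, and every odd pair has an odd row. Inequalities with empty support are always omitted. The *cost* of a row is its right hand side, which is a positive integer.

There are three principal special cases.

- If $A=\emptyset$, then (2.2) and Theorem 2.2 give $P(N)=2P(G,b,c)$. The factor two only doubles the right hand sides of the two minimal systems.
- If $V=\emptyset$ and $c$ is large, then $P(N)$ is an arbitrary full-dimensional intersection of two integral polymatroids.
- Suppose that $b$ and $c$ are identically 1, no arc has both a head and a tail, and $f,g$ are matroid rank functions. A path-matching then consists of disjoint paths, doubled edges and even circuits, and $P(N)$ is the independent path-matching polytope of [4]. The arcs represent the edges meeting the two terminal sets.

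## 3. Total dual integrality

Throughout this section $x=x(z)$, and identities are between affine functions of $z$. For a pair $(U,J)$ let
$$\tau(U,J)=b(U)+c(J)-x(\gamma(U)\cup J),\qquad \sigma(U,J)=\tau(U,J)-1 .$$
Put $s_v=2b_v-x(\delta(v))$. For $e\in\delta(U)$, put $\ell_e=2c_e-x_e$ if $e\in J$ and $\ell_e=x_e$ otherwise. Then
$$2\tau(U,J)=\sum_{v\in U}s_v+\sum_{e\in\delta(U)}\ell_e, \tag{3.1}$$
$$\tau(U,J)-x(A^{\rm in}(U))=\sum_{v\in U}I_v+\sum_{uv\in\delta(U)\setminus J}z_{vu}+\sum_{uv\in J}(c_{uv}-z_{uv}). \tag{3.2}$$

The following functions are called *terms*:

- the *lower term* $z_d$ and the *upper term* $c_d-z_d$ of each dart $d$;
- $I_v$ and $O_v$ for each node $v$;
- $f(B)-z(B)$ and $g(B)-z(B)$ for nonempty $B$;
- $\sigma(U,J)$ for each odd pair with $\gamma(U)\cup J\ne\emptyset$.

Terms with different names are regarded as different, even if they agree as functions. The slack of each row or nonnegativity inequality is a sum of distinct terms, called its *expansion*. For in-rows we use (3.2), and for out-rows its reverse. A star row expands to $I_v+O_v$, and a bound on an edge expands to the corresponding terms of its two darts. Each remaining slack is a single term.

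A *certificate* of value $t$ for an integer vector $w$ is a multiset of terms with sum $t-wx$. Certificates exist, since upper and lower terms suffice, and their values are nonnegative integers. Let $t(w)$ be the least value, and call a certificate *optimal* if it attains it.

In a given certificate, let $\alpha_v,\beta_v,\lambda_d,\mu_d$ be the multiplicities of $I_v,O_v,z_d,c_d-z_d$. Let $\zeta_e$ count the terms $\sigma(U,J)$ with $e\in\gamma(U)\cup J$. Put $\pi=\alpha-\beta$ and $\theta=\mu-\lambda$. Optimality implies $\lambda_d\mu_d=0$. For an edge $e=uv$, comparison of coefficients gives
$$w_e=\beta_u+\alpha_v+\theta_{uv}+\zeta_e,\qquad \theta_{uv}-\theta_{vu}=\pi_u-\pi_v. \tag{3.3}$$
In particular,
$$\pi_u>\pi_v\quad\Longrightarrow\quad \mu_{uv}>0\ \text{ or }\ \lambda_{vu}>0. \tag{3.4}$$

**LEMMA 3.1.** *Every optimal certificate can be partitioned into expansions of rows and nonnegativity inequalities.*

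**PROOF.** Suppose that $\pi$ has a positive entry, and let $U$ be the set on which $\pi$ is largest. By (3.4), the certificate contains the right side of (3.2) for a suitable $J$. This sum is not constant, by optimality, so it is the expansion of an in-row. Removing it leaves an optimal certificate for another integer vector, and we use induction. A negative entry similarly gives an out-row.

If $\pi=0$, then $\alpha=\beta$, and the two darts of each edge have equal values of $\lambda$ and of $\mu$. The terms then group into the remaining kinds of expansion. ∎

A multiset of terms *avoids* $W\subseteq V$ if it contains no $I_v$ with $v\in W$ and no $\sigma(U,J)$ with $U\cap W\ne\emptyset$.

**LEMMA 3.2.** *Let $w$ be integral and let $\mathcal Y_0$ be an optimal certificate for $2w$ avoiding $W$. There is a sequence $\mathcal Y_0,\dots,\mathcal Y_m$ of distinct optimal certificates for $2w$, all avoiding $W$, such that:*

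(i) *in each step, the multiplicity of every term other than a lower term increases by at most one;*

(ii) *$\mathcal Y_m$ can be partitioned into two certificates for $w$.*

**PROOF.** We use four operations. Whenever an operation produces a nonnegative constant, such as a $\sigma$ with empty support, we discard it. Optimality forces every such constant to be zero.

*Operation 1.* Replace two $f$-terms with incomparable sets $B,B'$ by those of $B\cap B'$ and $B\cup B'$. Submodularity permits this. Treat $g$-terms in the same way.

*Operation 2.* Suppose that $\sigma(U_1,J_1)$ and $\sigma(U_2,J_2)$ occur, and that $X=U_1\cap U_2$, $X_1=U_1\setminus U_2$ and $X_2=U_2\setminus U_1$ are all nonempty. Put $Y=U_1\cup U_2$. Let $E'$ consist of the edges between $X_1$ and $X_2$, and $E''$ of those between $X$ and $V\setminus Y$.

We define pairs on $X,Y,X_1,X_2$. An edge in only one cut $\delta(U_i)$ belongs to the set $J$ of a new pair, whose cut contains it, exactly when it belongs to $J_i$. For an edge in both cuts, the pairs on $X$ and $X_1$ follow $J_1$, and those on $Y$ and $X_2$ follow $J_2$. By (3.1), with the evident abbreviations,
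$$\tau_1+\tau_2=\tau_X+\tau_Y+\sum_{e\in E'}\tfrac12(\ell^1_e+\ell^2_e), \tag{3.5}$$
$$\tau_1+\tau_2=\tau_{X_1}+\tau_{X_2}+\sum_{v\in X}s_v+\sum_{e\in E''}\tfrac12(\ell^1_e+\ell^2_e). \tag{3.6}$$
Each edge summand is $x_e$, $2c_e-x_e$ or the constant $c_e$. Also, $s_v$ is $I_v+O_v$ plus lower terms of arcs.

Exactly one of the pairs on $X$ and $X_1$ is odd, because they follow $J_1$ on $\delta(U_1)$ and agree on the edges between them. Use (3.5) if the former is odd and (3.6) otherwise. If the second new pair is odd too, subtracting 2 expresses $\sigma_1+\sigma_2$ as a sum of terms and a nonnegative constant. If it is even, evaluation at $z=0$ shows that the constant summands $c_e$ have an odd, hence positive, total. We then expand the even pair by (3.2), adding lower terms for its arcs, and again obtain such an expression. Replace $\sigma_1,\sigma_2$ by the terms of this expression.

*Operation 3.* Suppose that $\sigma(U,J)$ occurs and $U$ has a partition into nonempty sets $U',U''$ such that every edge $uv$ with $u\in U'$, $v\in U''$ has $\mu_{uv}>0$ or $\lambda_{vu}>0$. Let $M$ consist of those edges with $\mu_{uv}>0$. Put
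$$J'=M\cup(J\cap\delta(U')),\qquad J''=M\cup(J\cap\delta(U'')).$$
Exactly one of $(U',J')$ and $(U'',J'')$ is odd. Remove one copy each of $\sigma(U,J)$, of $c_{uv}-z_{uv}$ for $uv\in M$, and of $z_{vu}$ for the other edges $uv$ from $U'$ to $U''$.

- If $(U'',J'')$ is odd, add $\sigma(U'',J'')$, the terms $O_u$ for $u\in U'$, and the lower terms of $A^{\rm out}(U')$. For each $uy\in\delta(U)$ with $u\in U'$, add $c_{yu}-z_{yu}$ if $uy\in J$ and $z_{uy}$ otherwise.
- If $(U',J')$ is odd, add $\sigma(U',J')$, the terms $I_v$ for $v\in U''$, and the lower terms of $A^{\rm in}(U'')$. For each $vy\in\delta(U)$ with $v\in U''$, add $c_{vy}-z_{vy}$ if $vy\in J$ and $z_{yv}$ otherwise.

In both cases the added and removed terms have the same sum.

Suppose now that Operations 1–3 do not apply. The node sets of the $\sigma$-terms then form a laminar family. By (3.4), $\pi$ has a constant value $\pi_U$ on each such set $U$. For $e=uv\in\gamma(U)$, (3.3) gives a common value $\theta_e=\theta_{uv}=\theta_{vu}$, and
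$$\theta_e\equiv\alpha_u+\alpha_v+\pi_U+\zeta_e\pmod 2. \tag{3.7}$$

Let $\mathcal O$ be the set of pairs whose $\sigma$-terms have odd multiplicity. Order it by inclusion of node sets, placing pairs with equal node sets in any linear order. This makes $\mathcal O$ a forest. Give its maximal members depth 1. Call a member *good* if its depth plus $\pi_U$ is even, and *bad* otherwise. Good and bad members alternate down each tree.

On the node set $U$ of a good leaf, $\alpha$ has constant parity. Indeed, on $\gamma(U)$ the number $\zeta_e$ has the parity of the depth. If there were two parity classes, (3.7) would give $\theta_e\ne0$ for all edges between them, and Operation 3 would apply.

*Operation 4.* If there is a bad member, choose a minimal one $(T,J)$. Its children $(U_i,J_i)$, if any, are good leaves. For $\varepsilon=0,1$ let $T^\varepsilon=\{v\in T:\alpha_v\equiv\varepsilon\pmod 2\}$. Each $U_i$ lies in one of these two sets. For each $\varepsilon$ consider the following changes:

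- remove one copy of $\sigma(T,J)$;
- add $I_v$ and $O_v$ for $v\in T^\varepsilon$;
- remove one copy of $\sigma(U_i,J_i)$ if $U_i\subseteq T^\varepsilon$, and add one copy otherwise.

We restore the coefficients using upper and lower terms. For arcs it suffices to add lower terms. The coefficients on each $\gamma(U_i)$ have not changed.

For any other edge $e$ and an end $u\in T$, let $\xi^\varepsilon(e,u)$ be 1 if exactly one of the following holds, and 0 otherwise: $u\in T^\varepsilon$; $e\in J_i$ for a child with $u\in U_i$. Thus $\xi^0+\xi^1=1$.

If $e=uv\in\gamma(T)$, the coefficient of $-x_e$ has changed by
$$\eta^\varepsilon_e=\xi^\varepsilon(e,u)+\xi^\varepsilon(e,v)-1\in\{0,\pm1\}.$$
We have $\eta^0_e=-\eta^1_e$. Since $(T,J)$ is bad, (3.7) gives
$$\theta_e\equiv\alpha_u+\alpha_v+1+|\{i:e\in J_i\}|\equiv\eta_e^\varepsilon\pmod 2 .$$
So $\theta_e\ne0$ whenever a correction is needed. If $\theta_e>0$, subtract $\eta^\varepsilon_e$ from the multiplicities of both upper terms. If $\theta_e<0$, add it to those of both lower terms.

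If $e=uv\in\delta(T)$, the change is $\xi^\varepsilon(e,u)-\chi^J_e$. Add both lower terms if this is $1$, and both upper terms if it is $-1$. The latter happens only for $e\in J$, and then for exactly one $\varepsilon$.

We now have two certificates for $2w$. In each, the value has changed by an even integer, since each $\sigma$-term has an even constant part. In the sum of the two changes, the contributions of the children and of $\gamma(T)$ cancel. This sum is therefore
$$-2(b(T)+c(J)-1)+2b(T)+2c(J)=2 .$$
Hence one of the changes is at most zero, and we take that certificate.

Each operation satisfies (i). Each also preserves avoidance of $W$, because new $I$-terms and $\sigma$-terms involve only nodes of removed $\sigma$-terms.

The process terminates. Operation 1 fixes $\sum|B|$ and increases $\sum|B|^2$, and the other operations leave the polymatroid terms alone. Operations 2–4 lexicographically decrease
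$$\Bigl(\sum|U|,\ -(\text{number of }\sigma\text{-terms}),\ -\sum|U|^2,\ |\mathcal O|\Bigr),$$
where the sums are over the $\sigma$-terms with multiplicity. The first coordinate never increases, and it stays fixed in only two situations. In Operation 2, the two sets may be replaced by their intersection and union, and then the third coordinate decreases. In Operation 4, the added children may partition $T$. Then the second coordinate decreases if there are several children, and the fourth if there is only one.

At termination the $f$-sets form a chain, as do the $g$-sets, and all members of $\mathcal O$ are good. These members therefore have disjoint node sets. On each of them, either $\alpha$ is everywhere odd and $\beta$ everywhere even, or the reverse holds.

Divide the copies of each term equally between two multisets. A term of odd multiplicity has a spare copy, whose destination we record by a sign.

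- A spare $I_v$ has sign $+$, and a spare $O_v$ has sign $-$.
- Starting with the largest set, spare $g$-terms have signs $+,-,\dots$, and spare $f$-terms have signs $-,+,\dots$.
- A spare $\sigma(U,J)$ has sign $-$ if $\alpha$ is odd on $U$, and $+$ otherwise.

For a dart $d$, add the signs of these spare terms that involve $z_d$. If its edge lies in $\gamma(U)$ for a member of $\mathcal O$, the sum is zero. Otherwise the terms at its head contribute 0 or 1, and those at its tail contribute 0 or $-1$. Here $g$-terms stand in for a missing head and $f$-terms for a missing tail.

The sum thus lies in $\{0,\pm1\}$. It has the parity of $\theta_d$, since $2w$ is even. When it is nonzero, $d$ has exactly one spare upper or lower term, which we place so as to cancel it. The two multisets now have the same linear part, which proves (ii). ∎

**THEOREM 3.3.** *For every network $N$, the system consisting of $x\ge0$ and (2.2) is totally dual integral and defines $P(N)$.*

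**PROOF.** Let $Q$ be the polytope on which all terms are nonnegative. For integral $w$, let $t^*=\max\{wx(z):z\in Q\}$. The function $t$ is subadditive, so Lemma 3.2 with $W=\emptyset$ gives $t(2^kw)=2^kt(w)$. By linear programming duality, $t(nw)=nt^*$ for some positive integer $n$. Hence
$$2^kt(w)=t(2^kw)\le\lfloor 2^k/n\rfloor\,nt^*+n\,t(w)$$
for every $k$. It follows that $t(w)=t^*$.

Each vector $x(z)$ with $z\in Q$ satisfies the system, and Lemma 3.1 supplies an integral dual solution of value $t^*$. So the system is totally dual integral. Its solution set is integral and equals $\{x(z):z\in Q\}$.

It remains to identify the integer solutions. Such a solution $x$ has an orientation. Substituting $z_{vu}=x_e-z_{uv}$ turns (2.1) into integer bounds on flows and on net inflows at the nodes. Thus $x$ has an integral orientation.

Conversely, any vector with an integral orientation satisfies all rows except possibly the odd rows. It violates an odd row exactly when $\tau(U,J)=0$. By (3.1), $U$ is then a union of sealed components, and $x(\gamma(U))=b(U)-c(J)$ is odd. Edges between components have even values, so some sealed component $U'$ has $x(\gamma(U'))$ odd. Any such component, with its leaving edges of value $2c_e$, in turn gives a violated odd row. So the integer solutions are exactly the path-matchings. ∎

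**LEMMA 3.4.** *Suppose that $\mathcal R$ is the only optimal certificate for $w$ avoiding $W$, and that it contains no lower term. Then, for every positive integer $n$, the only optimal certificate for $nw$ avoiding $W$ is $n\mathcal R$.*

**PROOF.** Assume the assertion for $n$, and apply Lemma 3.2 to an optimal certificate $\mathcal Y_0$ for $2nw$ avoiding $W$. Both halves of $\mathcal Y_m$ are optimal, so $\mathcal Y_m=2n\mathcal R$.

Suppose that $m>0$. The last step replaced a multiset $\mathcal Y^-$ by a disjoint multiset $\mathcal Y^+$ with the same sum. Every term of $\mathcal Y^+$ occurs in $\mathcal R$, so none is a lower term. By Lemma 3.2(i), each occurs only once in $\mathcal Y^+$. We can therefore replace $\mathcal Y^+$ by $\mathcal Y^-$ in a single copy of $\mathcal R$. This gives a second optimal certificate for $w$ avoiding $W$, a contradiction.

So the assertion holds for all powers of two. For other $n$, add copies of $\mathcal R$ until a power of two is reached. This preserves optimality, since $t(nw)=nt(w)$ by the proof of Theorem 3.3. ∎

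## 4. Nonseparable sets

From now on rank and separability refer to path-matchings. By Theorem 3.3, Lemma 2.1 applies to them. Fix a nonempty set $H$ of elements. A *maximum* path-matching is one supported on $H$ with $x(H)=r(H)$.

A *cover* of $H$ is a family of rows whose supports together contain $H$. By Theorem 3.3, the least total cost of a cover is $r(H)$. Each row of an optimal cover is tight at every maximum path-matching. Since costs are positive, no row of an optimal cover is redundant. It follows that
$$H\text{ is separable if and only if some optimal cover has at least two rows.} \tag{4.1}$$

Call $H$ *elementary* if $H\subseteq A$ or $H\subseteq\Delta(v)$ for some $v$. Define
$$S=\{v:\ v\text{ is the head of an arc of }H,\ \text{or } c^H_v>b_v\},\qquad h=b(S)+\sum_{v\notin S}c^H_v .$$
Let $K$ be the graph $(S,H\cap\gamma(S))$, and let $L=H\cap\delta(S)$. For $X\subseteq S$, put $L_X=L\cap\delta(X)$ and $h(X)=b(X)+c(L_X)$.

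Suppose that $\gamma(U)\cup J$ contains the edges of $H$ and that $U$ contains the heads of its arcs. Then $c(J\cap H)=\sum_{v\notin U}c^H_v$, and so
$$b(U)+c(J)=h+c(J\setminus H)+\sum_{v\in U\setminus S}(b_v-c^H_v)+\sum_{v\in S\setminus U}(c^H_v-b_v). \tag{4.2}$$
The summands in the first sum are nonnegative, and those in the second are positive.

Now suppose that $H$ is not elementary, every arc of $H$ has a head, every edge of $H$ meets $S$, and $K$ is connected. Then $h=b(S)+c(L)$. Such a set is an *in-cluster* if $r(H)=h$. It is an *odd cluster* if it has no arcs and $r(H)=h-1$.

An *out-cluster* is an in-cluster of the reversed network. A set that is both an in-cluster and an out-cluster is a *two-way cluster*. A set that is exactly one of them is a *one-way cluster*. Every one-way cluster contains an arc.

For the rest of this section, delete all elements outside $H$, and denote the resulting polytope by $P_H$. This does not change the ranks of subsets of $H$.

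**LEMMA 4.1.** *If $H$ is elementary and nonseparable, then $x(H)\le r(H)$ is facet inducing for $P_H$.*

**PROOF.** If $H\subseteq A$, then $P_H$ is the intersection of two integral polymatroids. One is given by the capacities, $f$ and the tails, and the other by $g$ and the heads.

Let $H\subseteq\Delta(v)$. The edges form a bipartite graph. Summing degrees over one side of a sealed component shows that the parity condition always holds. The constraints (2.1) define one integral polymatroid on the darts entering $v$ and, independently, another on the darts leaving $v$. So $P_H$ is a sum of two integral polymatroids, and is itself one.

Theorem 2.4 applies in both cases. ∎

**LEMMA 4.2.** *A nonseparable set $H$ that is not elementary is an in-cluster, an out-cluster or an odd cluster. If an in-row of cost $r(H)$ covers it, then it is an in-cluster.*

**PROOF.** By (4.1), one row of cost $r(H)$ covers $H$. It is an in-row, an out-row or an odd row. By reversal we may assume that it is an in-row or an odd row, so all arcs have heads.

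Take the in-row of $(X,L_X)$ for each component $X$ of $K$, and the capacity row of each edge missing $S$. This is a cover of cost $h$. By (4.2), either $r(H)=h$, or the original row is an odd row, $h$ is odd and $r(H)=h-1$. In the latter case some $(X,L_X)$ is odd, and we use its odd row instead.

In either case the cover is optimal and so has just one row. That row is not a capacity row. Hence $K$ is connected and every edge meets $S$. ∎

Call a row *normal* if its expansion avoids $V\setminus S$.

**LEMMA 4.3.** *The support of any row can be covered by normal rows of no greater total cost.*

**PROOF.** A node $v\notin S$ is not a head and has $c(\delta(v))\le b_v$. Its star row can therefore be replaced by the out-row of $(\{v\},\delta(v))$.

Consider an in-row or odd row of $(U,J)$ with $v\in U\setminus S$. Delete $v$ from $U$. Remove from $J$ the edges at $v$, and cover them by capacity rows. Add to $J$ the edges from $v$ to $U-v$. Counting the capacity rows, the quantity $b(U)+c(J)$ changes by at most $c(\delta(v))-b_v\le0$.

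If it decreases, use the in-row of the new pair, or no row if $U=\{v\}$. If it stays the same, the pair keeps its parity, and we use a row of the original kind. Repeat until all rows are normal. ∎

**LEMMA 4.4.** *Let $H$ be nonseparable. Then $x(H)\le r(H)$ is facet inducing for $P_H$ if and only if $H$ is not a two-way cluster.*

**PROOF.** If $H$ is an in-cluster, the in-row of $(S,L)$ is tight at each maximum path-matching. By (3.2), in any orientation of a maximum path-matching,
$$\text{the total entering }v\text{ is }b_v\text{ for }v\in S,\text{ and }c^H_v\text{ for }v\notin S. \tag{4.3}$$
For a two-way cluster the total leaving each node is fixed as well. Thus $x(\Delta(v))$ is constant on the face $x(H)=r(H)$. Some $\Delta(v)$ is nonempty and none equals $H$, so the face is not a facet.

By Lemmas 4.1 and 4.2 and reversal, it remains to treat an odd cluster or a one-way in-cluster. Consider an optimal certificate for $\chi^H$ avoiding $V\setminus S$. By Lemma 3.1 and (4.1), it is the expansion of a single normal row with support $H$. By the reverse of Lemma 4.2, this is not an out-row. Equation (4.2) and normality force its pair to be $(S,L)$. It is the odd row for an odd cluster and the in-row otherwise.

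There is consequently exactly one such certificate $\mathcal R$; one exists by Lemma 4.3. It has no lower term, because $L=\delta(S)$.

By Lemma 4.3, the normal rows and $x\ge0$ define $P_H$. Suppose that $x(H)\le r(H)$ is not facet inducing. Then it is a nonnegative rational combination of nonnegativity inequalities and normal rows with supports different from $H$. Clear denominators and take expansions. By Lemma 3.4, the result is $n\mathcal R$ for some $n$.

Choose a row of the combination. Its expansion consists of distinct terms, so it is contained in $\mathcal R$. Applying Lemma 3.1 to the remainder of $\mathcal R$ gives an optimal cover containing this row. That cover has at least two rows, contrary to (4.1). ∎

We next determine which clusters are nonseparable. The nonseparable odd clusters are the $(b,c)$-critical nonseparable graphs, which are characterised in [3, Theorem 4.6]. The following theorem treats one-way clusters. Its first three conditions play the part of criticality, and the last is a connectivity condition.

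**THEOREM 4.5.** *An in-cluster $H$ containing an arc is nonseparable and one-way if and only if all of the following hold.*

(a) *For each node $v$, some maximum path-matching has an orientation with $O_v>0$.*

(b) *No polymatroid row and no capacity row of an arc is tight at every maximum path-matching.*

(c) *For each $v\in S$, increasing $b_v$ by one increases $r(H)$.*

(d) *If $q\in S$ has $b_q=1$, then no edge of $L$ meets $q$, and each component of $K-q$ contains the head of an arc. If an edge $e$ of $K$ has $c_e=1$, then each component of $K-e$ contains the head of an arc.*

**PROOF.** Let $H$ be nonseparable and one-way. By Lemma 4.4, the maximum path-matchings span a facet of $P_H$. Thus $x(B)$ is not constant on them for any nonempty $B\ne H$. This gives (b) and, with (4.3), also (a).

Suppose that (c) fails at $v$, and take a cover of cost at most $h$ after $b_v$ is increased. Now restore $b_v$. The star row at $v$, and any in-row or out-row whose node set contains $v$, become cheaper. An odd row whose node set contains $v$ can be replaced by the in-row of its pair at the same cost.

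The resulting cover is optimal, so it has one row, and that row has not become cheaper. The original row covers an arc and so is not odd. As $H$ is one-way, it is an in-row of cost $h$ whose node set omits $v$. This contradicts (4.2).

If (d) fails, one of the following covers has cost at most $h$ and at least two rows.

- Suppose that $b_q=1$ and $L$ meets $q$. Use the star row at $q$ and the in-row of $(S-q,L_{S-q})$.
- Suppose that $b_q=1$ and a component $X$ of $K-q$ contains no head. If $h(X)$ is even, use the odd row of $(X+q,L_X)$ and the in-row of $(S\setminus X,L_{S\setminus X})$. If $h(X)$ is odd, use the star row at $q$, the odd row of $(X,L_X)$, and the in-row of $(X',L_{X'})$, where $X'=S\setminus(X+q)$.
- Suppose that $c_e=1$ and a component $X$ of $K-e$ contains no head. Add $e$ to one of $L_X$ and $L_{S\setminus X}$ so that the pair on $X$ is odd. Use its odd row and the in-row of the other pair. The odd row has nonempty support, since $c^H_v>b_v\ge1$ for $v\in X$.

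Conversely, assume (a)–(d). By (a), no optimal cover contains a star row or an out-row. In particular, $H$ is one-way. Suppose that an optimal cover has at least two rows. By Lemma 4.3 we may take its rows to be normal.

By (b), the cover consists of the capacity rows of an edge set $C$, together with in-rows and odd rows of pairs $(U_i,J_i)$, $i=1,\dots,n$, where $U_i\subseteq S$. Let $k$ be the number of odd rows. Let $m_v$ count the sets $U_i$ containing $v$. By (c), $m_v\ge1$ for all $v\in S$.

Let $D$ consist of the edges of $K$ in no $\gamma(U_i)$. Each edge of $L\cup D$ belongs to $C$ or to some $J_i$. Since the total cost is $b(S)+c(L)$, we obtain
$$k\ \ge\ \sum_{v\in S}(m_v-1)b_v+c(D)+c(C), \tag{4.4}$$
and equality requires $J_i\subseteq L\cup D$ for all $i$.

Form a graph $\Gamma$ on the disjoint union of $S$ and $\{1,\dots,n\}$. Include the edges of $D$, and join $i$ to every node of $U_i$. Since $K$ is connected, so is $\Gamma$. The arcs require at least one in-row, and therefore
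$$\sum_{v\in S}(m_v-1)+|D|\ \ge\ n-1\ \ge\ k .$$
Equality must hold here and in (4.4). Thus $\Gamma$ is a tree, $C=\emptyset$, every edge of $D$ has capacity one, and $b_v=1$ whenever $m_v\ge2$. There is exactly one in-row, say that of $(U_1,J_1)$, and $U_1$ contains all heads.

An edge of $D$ would be a bridge of $K$ with $U_1$ on one side, contrary to (d). Hence $D=\emptyset$. As $n\ge2$, some $U_i$ with $i\ne1$ shares a node $q$ with $U_1$, and $b_q=1$.

If $U_i=\{q\}$, then $\emptyset\ne J_i\subseteq L$, contrary to (d). Otherwise (d) gives a path in $K-q$ from $U_i-q$ to $U_1-q$. This yields a path from $i$ to $1$ in $\Gamma-q$, which is impossible in the tree $\Gamma$. ∎

A two-way cluster without arcs is a set of edges, so the next theorem concerns $(b,c)$-matchings alone. It supplies the characterisation sought in [3, Remark 4.10].

**THEOREM 4.6.** *A two-way cluster $H$ without arcs is nonseparable if and only if all of the following hold.*

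(a) *$H$ forms a $(b,c)$-bicritical graph.*

(b) *For each $v\in S$, the set $H$ is nonseparable after $b_v$ is increased by one.*

(c) *Each edge of $L$ has capacity at least two. For each nonempty proper subset $X$ of $S$, either the edges of $K$ leaving $X$ have total capacity at least three, or there is just one such edge, its capacity is two, and $h(X)$ is even.*

*After the increase in* (b), *$H$ is no longer a two-way cluster.*

**PROOF.** Here $h=\sum_v b^H_v$. This number is even, since otherwise the odd row of $(S,L)$ would cost less than $r(H)$. Increasing $b_v$ by one, for $v\in S$, increases $\sum_u b^H_u$ by one and makes $(S,L)$ odd. The rank of $H$ is therefore unchanged, which proves the last assertion.

Suppose that $H$ is nonseparable. Theorem 2.3 gives (a), since a critical graph has $h$ odd. Increasing $b_v$ decreases no rank and preserves $r(H)$. A separation after the increase would thus be one before it, which gives (b).

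If $e\in L$ has capacity one, its capacity row and the odd row of $(S,L-e)$ form an optimal cover, contrary to (4.1). Suppose that a set $X$ violates (c). Its cut in $K$ is one edge of capacity one, two such edges, or one edge of capacity two with $h(X)$ odd.

Since $h(X)\equiv h(S\setminus X)\pmod 2$, we can distribute the cut edges between $L_X$ and $L_{S\setminus X}$ so that the number of odd pairs equals the capacity of the cut. Using odd rows where possible gives a cover of cost $h$. Both supports are nonempty, because (a) gives $c^H_v>b_v\ge2$ on $S$. This again contradicts (4.1).

Conversely, assume (a)–(c), and suppose that an optimal cover has at least two rows. In-rows and out-rows now coincide. By the replacements in Lemma 4.3, we may assume that the nodes of all its star rows and pairs lie in $S$. Each $v\in S$ occurs in a star row or a pair. Otherwise the cover would remain optimal after $b_v$ is increased, contrary to (b).

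For $v\in S$, let $x$ be twice the $(b,c)$-matching given by (a) for $v$. Then $x(H)=h-2$, so the slacks of the rows of the cover sum to at most two at $x$. The star row at $v$ has slack four. By (3.1), a pair containing $v$ has $\tau\ge2$. If it is odd, then $\tau\ge3$, because $x$ is even. Its row has slack at least two in either case.

Hence there are no star rows, and the node sets $U_1,\dots,U_n$ of the pairs partition $S$. With the notation of the previous proof, (4.4) becomes
$$n\ge k\ge c(D)+c(C).$$
If $n=1$, the cover has a capacity row. Its edge lies in $L$ and has capacity one, contrary to (c).

If $n\ge2$, the capacities of the cuts of $U_1,\dots,U_n$ in $K$ sum to $2c(D)\le2n$. By (c), each cut is a single edge of capacity two and each $h(U_i)$ is even. It follows that $k=n$ and $C=\emptyset$. But then $J_i$ is $L_{U_i}$, possibly with one edge of capacity two added. Every pair is therefore even, contradicting $k=n$. ∎

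The remaining case reduces to Theorem 4.5. Let $H$ be a two-way cluster containing an arc $a$, with tail $u$ and head $v$. Form $H'$ by adding an arc with head $v$ and no tail, with capacity and $f$-value one. Form $H''$ in the reverse way, by adding an arc with tail $u$ and no head. An in-row of cost $r(H)$ covers $H'$, and an out-row of that cost covers $H''$. So both are one-way clusters of rank $r(H)$.

**THEOREM 4.7.** *A two-way cluster $H$ containing an arc $a$ is nonseparable if and only if $H'$ and $H''$ are nonseparable and $r(H-a)+c_a>r(H)$.*

**PROOF.** An optimal cover of $H'$ or $H''$ is an optimal cover of $H$ in the enlarged network. Necessity follows from (4.1) and $r(\{a\})\le c_a$.

Conversely, take an optimal cover of $H$ with at least two rows, and choose a row covering $a$. If it is the capacity row, then $r(H-a)+c_a\le r(H)$. If it is an in-row or the star row at $v$, the cover extends to $H'$ at the same cost, so $H'$ is separable. Otherwise it is an out-row or the star row at $u$, and $H''$ is separable. ∎

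## 5. The minimal systems

We return to the whole network $N$. The conditions of Theorems 4.5–4.7 continue to refer to its restriction to $H$.

**LEMMA 5.1.** *Let $H$ be closed. Then $x(H)\le r(H)$ is facet inducing for $P(N)$ if and only if it is facet inducing for $P_H$.*

**PROOF.** Inequalities valid for $P_H$ are valid for $P(N)$, which gives necessity.

For sufficiency, write $x(H)\le r(H)$ as a nonnegative combination of facet inducing rows of $P(N)$ and nonnegativity inequalities. Some row used has support meeting $H$. It is tight on the given facet of $P_H$, so its support contains $H$ and its cost is $r(H)$. Since $H$ is closed, its support equals $H$. ∎

Put $Z=S\cup\{v:c^H_v=b_v\}$.

**LEMMA 5.2.** *Let $H$ be nonseparable.*

(i) *If $H$ is an odd cluster, it is closed if and only if $\gamma(Z)\subseteq H$.*

(ii) *If $H$ is a one-way in-cluster, it is closed if and only if $\gamma(Z)\cup A^{\rm in}(Z)\subseteq H$.*

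(iii) *If $H$ is a two-way cluster with an arc, it is closed if and only if the inclusion in* (ii) *holds both in $N$ and in its reverse.*

(iv) *If $H$ is a two-way cluster without arcs, it is closed if and only if no arc meets $Z$ and every edge $e=uv\notin H$ with $u\in Z$ has $c_e\ge2$ and $b_v\ge c^H_v+2$.*

**PROOF.** By (4.1), $r(H+j)=r(H)$ exactly when one row of cost $r(H)$ covers $H+j$. Such a row comes from a pair.

Among the pairs to which (4.2) applies, those with $b(U)+c(J)=h$ have $U\subseteq Z$ and $J\subseteq H$. One of them is $(Z,H\cap\delta(Z))$. This proves (i)–(iii), using the reverse of Lemma 4.2 to exclude out-rows in (ii).

In (iv) we must also allow odd rows with $b(U)+c(J)=h+1$. By (4.2), such a row covers an edge outside $H\cup\gamma(Z)$ in only two ways. Either $U\subseteq Z$ and $J\setminus H$ is one edge of capacity one, or $J\subseteq H$ and $U\setminus Z$ is one node $v$ with $b_v=c^H_v+1$. Each possibility is realised by taking $U=Z$ or $U=Z+v$. ∎

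**THEOREM 5.3.** *For every network $N$, the Schrijver system of $P(N)$ consists of $x_j\ge0$ for all elements $j$, and $x(H)\le r(H)$ for the closed sets $H$ of the following kinds:*

(i) *nonseparable elementary sets;*

(ii) *odd clusters that form $(b,c)$-critical nonseparable graphs;*

(iii) *in-clusters of $N$ or of its reverse that contain an arc and satisfy* (a)–(d) *of Theorem 4.5;*

(iv) *two-way clusters that satisfy the conditions of Theorem 4.6 if they have no arc, and of Theorem 4.7 otherwise.*

*In* (ii)–(iv), *the closed sets are those described in Lemma 5.2.*

**PROOF.** By Theorem 3.3 and Lemma 2.1, the required sets are the closed nonseparable sets. Lemma 4.2, Theorem 2.3 and Theorems 4.5–4.7 show that these are the sets listed. ∎

**THEOREM 5.4.** *For every network $N$, the minimal defining system of $P(N)$ is obtained from the system of Theorem 5.3 by deleting exactly the inequalities of kind* (iv).

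**PROOF.** The nonnegativity inequalities are facet inducing, since zero and the unit vectors are path-matchings. For the other inequalities, apply Lemmas 4.4 and 5.1. ∎

When $A=\emptyset$, kind (iii) is absent and kind (iv) consists of bicritical graphs. Halving the right hand sides then gives the two systems for capacitated $b$-matchings.

**COROLLARY 5.5.** *Suppose that no arc has its head and tail in the same component of $G$. Then every member of the Schrijver system that is not facet inducing comes from a $(b,c)$-bicritical subgraph of $G$. If also $b_v=1$ for all $v$, the minimal defining system in Theorem 5.4 is totally dual integral. In particular, this holds for the independent path-matching polytope of Cunningham and Geelen.*

**PROOF.** In an in-cluster, all edges and all heads of arcs lie in one component of $G$. In an out-cluster the same holds for edges and tails. Every cluster contains an edge, so the hypothesis excludes two-way clusters with arcs. Theorem 4.6(a) gives the first assertion. A bicritical graph has $b_v\ge2$ at each node, which gives the second. ∎

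**REMARK 5.6.** Take a triangle with $b$ and $c$ identically 2. Its inequality $x(E)\le6$ is in the Schrijver system and is not facet inducing. Add one arc $a$ with its head on the triangle. The rank remains 6, so $E+a$ is nonseparable by (4.1). The inequality $x(E)+x_a\le6$ is facet inducing if $a$ has no tail. It is of kind (iv) if the tail of $a$ is also on the triangle.

Lemma 5.2(iv) also makes a small correction to the closure condition in [3, (4.6)(v)], which uses all nodes of the subgraph in place of $Z$. Let $H$ be a triangle with $b$ and $c$ equal to 4, together with an edge of capacity two to a fourth node $u$ with $b_u=4$. This set is bicritical and nonseparable. It remains closed when an edge of capacity one joins $u$ to a fifth node, although the condition printed in [3] then excludes it.

**THEOREM 5.7.** *Let $N$ be given with $b,c$ in binary and with value oracles for $f,g$. One can decide whether a given inequality belongs to the Schrijver system of $P(N)$, and whether it belongs to the minimal defining system, in time polynomial in the input length and the length of the oracle values. For $P(G,b,c)$ no oracle is needed.*

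**PROOF.** We can separate over the polytope $Q$ from the proof of Theorem 3.3 in polynomial time. The polymatroid constraints are checked by submodular function minimisation [11], and the rest of (2.1) directly. Once these hold, the odd rows are the blossom inequalities of Theorem 2.2 for the restriction of $x/2$ to $E$. They are checked by the algorithm of Padberg and Rao [13].

By the ellipsoid method [11, Chapter 6], we can therefore optimise over every $P_H$ and compute the dimension of an optimal face. In particular, we can compute ranks, test whether $H$ is closed or is a two-way cluster, and test whether an inequality is facet inducing. It remains to test nonseparability.

If $H$ is not a two-way cluster, it is nonseparable exactly when $x(H)\le r(H)$ is facet inducing for $P_H$. One direction is Lemma 4.4, and the other holds because a separation writes the inequality as a sum of two others.

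If $H$ is a two-way cluster with an arc, Theorem 4.7 requires two such tests and a comparison of ranks. If it has no arc, use Theorem 4.6. Condition (a) requires at most $|V|$ capacitated matching computations, and (b) requires at most $|V|$ tests of the preceding kind. Condition (c) is checked by examining $L$ and the cuts of $K$ with at most two edges. ∎
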